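# Opacity Verification for Partially Ordered Automata: A Trichotomy by Shape, and Hardness with One Unobservable Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is opaque if an observer can never be certain that its secret has occurred. Balun and Masopust proved that deciding current-state opacity is PSPACE-complete for partially ordered deterministic automata with two observable events and one unobservable event. We show that this remains true if the automaton is a tree with self-loops and has exactly one unobservable *transition*. We then classify the problem for every fixed shape of a partially ordered transition graph and every fixed number $k\ge2$ of observable events. It is in PTIME, coNP-complete, or PSPACE-complete, according to an explicit criterion. In particular, it is PSPACE-complete on a single path with three looping states and three observable events. On paths with fewer looping states or fewer observable events, it is in coNP.

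## 1. Introduction

A system that communicates with its environment may leak information that should stay confidential. Opacity (Mazaré, 2004) formalizes the absence of such leaks. An intruder knows the model of the system and sees some of its events. The system is *current-state opaque* if every observation that can be explained by a secret state can also be explained by a non-secret state (Saboori and Hadjicostis, 2007). Other variants are surveyed by Jacob et al. (2016).

For finite automata, verifying current-state opacity is PSPACE-complete (Cassez et al., 2012). Balun and Masopust (2019) asked whether a simple structure of the model makes verification tractable. Their main theorem says that PSPACE-completeness persists for *partially ordered* deterministic automata, whose only cycles are self-loops, with two observable events and one unobservable event. The proof builds on the hardness of universality shown by Krötzsch et al. (2017). The alphabet cannot be reduced further, because with one observable event the problem for partially ordered automata is in NL (Balun and Masopust, 2019). Later work related the notions of opacity to each other (Balun and Masopust, 2021) and gave conditional exponential lower bounds (Balun et al., 2023).

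These results do not bound the number of branchings, self-loops, or unobservable transitions. The closest structural result we know is that of Martens et al. (2009). They proved that inclusion is PSPACE-complete for chain regular expressions, already for fragments that correspond to a pair of paths with self-loops. To our knowledge, it was not known which arrangements of self-loops cause the hardness.

We answer this question. We first show that one unobservable transition suffices for the theorem of Balun and Masopust, even on a tree with three leaves and four looping states (Theorem 4). With no unobservable transition, the problem is trivial for deterministic automata. Next, we give four structures, each with at most three looping states, on which verification is PSPACE-complete (Theorem 5). Three of them use two observable events, and the fourth is a single path and uses three. In the absence of these structures, verification is in coNP (Theorem 6). It is coNP-hard as soon as one branching, or one looping state followed by a path, is allowed (Theorem 7). It is polynomial on paths without self-loops (Theorem 8). Together, these results determine the complexity for every fixed shape and every $k\ge2$ (Theorem 9).

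The main tool is an encoding of polynomial-space computations by a single forbidden binary pattern, which consists of letters, wildcards, and one optional letter.

## 2. Preliminaries

A *discrete-event system* (DES) is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ whose alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. There is one initial state, and all states are reachable from it. The system is *deterministic* if $|\delta(q,a)|\le1$ for all $q$ and $a$.

A run *reads* $w\in\Sigma_o^*$ if erasing the unobservable events from its label gives $w$. For $X\subseteq Q$, let $X\cdot w$ be the set of states reached from $X$ by runs that read $w$. We omit the braces around singletons. The sets $q_0\cdot w$ are the *estimates*. Unobservable self-loops do not affect estimates, and we assume that they have been deleted.

A DES is a *poNFA* if all its cycles are self-loops, and a *poDFA* if it is also deterministic. A state with a self-loop is *looping*. The *transition graph* has an edge $(p,q)$ whenever $p\ne q$ and some transition leads from $p$ to $q$. One edge may carry several events. The terms *path* and *tree* refer to this graph, directed away from $q_0$.

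A *shape* is a finite directed acyclic graph $H$ with a root, from which all vertices are reachable, and with a set of vertices designated as looping. A *stretching* of $H$ results from repeating the following operations, in which the new vertex is not looping:

- subdivide an edge;
- for a vertex $v$, add a vertex $v'$ that takes over all outgoing edges of $v$, and add the edge $(v,v')$.

A poNFA *has shape $H$* if its transition graph is a subgraph of a stretching of $H$, with $q_0$ at the root and every looping state at a looping vertex. Thus a shape limits the branchings and loops, but not the lengths of the paths between them.

For distinct looping vertices, we write $x<y$ if $y$ is reachable from $x$. We say that $x$ *dominates* $y$ if every path from the root to $y$ contains $x$. A shape is *$k$-tame* if one of the following holds:

- **(T1)** No looping vertex is reachable from another one.
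- **(T2)** There are exactly two looping vertices, and one dominates the other.
- **(T3)** $k=2$, and of any two looping vertices, one dominates the other.

Stretching preserves reachability and dominance among looping vertices. Passing to a subgraph creates no reachability and destroys no dominance. Hence a poNFA of a $k$-tame shape has a $k$-tame transition graph.

## 3. Opacity

**Definition 1.** Let $Q_S,Q_{NS}\subseteq Q$ be disjoint sets of *secret* and *non-secret* states. The DES $G$ is *current-state opaque* if every estimate that intersects $Q_S$ also intersects $Q_{NS}$.

As in Balun and Masopust (2019), a state may be neither secret nor non-secret. An observation whose estimate intersects $Q_S$ but not $Q_{NS}$ is a *violation*. A violation can be guessed letter by letter while storing only the current estimate, so deciding current-state opacity is in PSPACE. Our PSPACE-completeness proofs therefore only treat hardness.

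We use the following notation in the constructions. Let $B=\{0,1\}$ consist of observable events, let $h$ be unobservable, and put $B_h=\{0,1,h\}$. We describe a path by a product of sets of events, one set for each edge. A factor $S^*$ denotes a state with self-loops under the events of $S$. For example, $B^*\,h\,1\,B_h$ is a deterministic path with four states, the first of which is looping. Its last edge reads either one arbitrary letter or nothing.

## 4. Avoiding a Single Pattern

A *recurrence* is a pair $(A,u)$ such that

- $A$ is a finite set of positive integers with maximum $m\ge2$, and $m-1\notin A$;
- $u=u_0\cdots u_m\in B^{m+1}$ begins with $11$, ends with $1$, and does not contain $00$.

It defines an infinite string $\xi=\xi_0\xi_1\cdots$ with prefix $u$ by the following rule for $t>m$:

$$
\xi_t=0\iff \xi_{t-a}=\xi_{t-1-a'}=0\ \text{ for some }a,a'\in A. \tag{1}
$$

We simulate an iterated monotone circuit by a recurrence. Predicting such circuits is known to be PSPACE-complete (see Goles et al., 2016), and we include the short proof for the normal form we need. The simulation uses integers with distinct sums of three elements, a classical tool (see Bose and Chowla, 1962). Packing many variables into one set of integers is an idea that also appears in Jeż and Okhotin (2011).

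**Theorem 2.** *Given a recurrence $(A,u)$, deciding whether $\xi$ contains $00$ is PSPACE-hard.*

**Proof.** *Networks.* A network is a finite set $V$ of nodes, where each node $\beta$ has two input sets $L(\beta),R(\beta)\subseteq V\setminus\{\beta\}$. From an initial set $C_0\subseteq V$, the sets of active nodes evolve by

$$
C_{\tau+1}=\{\beta\mid L(\beta)\cap C_\tau\neq\emptyset\text{ and }R(\beta)\cap C_\tau\ne\emptyset\}.
$$

It is PSPACE-hard to decide whether a given node $g\notin C_0$ ever becomes active. To see this, fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Regard its configurations on a given input as cyclic strings of polynomially many cells. The next content of a cell is a function $\varphi(b,c,d)$ of its own content $c$ and the contents $b,d$ of its neighbors. For all cells $i$ and contents $b,c,d$, take the following nodes:

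- $\langle i,b,c\rangle$, with input sets $\{\langle i,b\rangle\}$ and $\{\langle i+1,c\rangle\}$;
- $\langle i,b,c,d\rangle$, with input sets $\{\langle i-1,b,c\rangle\}$ and $\{\langle i,c,d\rangle\}$;
- $\langle i,b\rangle$, with both input sets equal to $\{\langle i,b',c',d'\rangle\mid\varphi(b',c',d')=b\}$.

Both input sets of $g$ consist of the nodes $\langle i,b\rangle$ in which $b$ contains the accepting state. Let $C_0$ consist of the nodes $\langle i,b\rangle$ that describe the initial configuration. Then $C_{3\tau}$ describes the configuration after $\tau$ steps, and $g$ becomes active if and only if the machine accepts.

*The recurrence.* Let $W=V\times\{-1,0,1\}$. We call $s=(\alpha,e)$ a *copy* of $\alpha$ and write $e(s)=e$. A copy is active when its node is. There is a *wire* $(s,v)$ from $s=(\alpha,e)$ to every copy $v$ of $\beta$ in each of the following cases:

- $e=-1$ and $\alpha\in L(\beta)$;
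- $e=0$ and $\alpha\in R(\beta)$;
- $e=1$, $\beta=g$, and $\alpha\in L(g)$.

No wire has $s=v$. Identify $W$ with $\{1,\dots,r\}$, let $\lambda=3r^2+1$, and put

$$
d_j=4(j+\lambda j^2+\lambda^2j^3).
$$

A sum $d_i+d_j+d_l$ determines the first three power sums of $i,j,l$, because the first two are smaller than $\lambda$. By Newton's identities, it determines the multiset $\{i,j,l\}$. Adding $d_1$ shows that the same holds for sums of two terms.

Let $\Delta=\max_j d_j$ and $D=4\Delta$, and define

$$
A=\{D+d_v-d_s+e(s)\mid (s,v)\text{ is a wire}\},
$$

$$
Z_\tau=\{\tau D+d_v\mid v\text{ is a copy of a node of }C_\tau\}.
$$

All elements of $A$ exceed $3\Delta$. Let $m=\max A$. For the rest of this proof, shift the indices so that $u$ occupies the positions $\Delta+1-m,\dots,\Delta+1$. Let $u$ have zeros exactly at the positions in $Z_0$. These are multiples of four in $[4,\Delta]$, so $u$ has the required form.

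Suppose that wires $(s,v)$ and $(s',v')$ give the elements $m-1$ and $m$ of $A$. Reducing modulo four yields $e(s')=e(s)+1$. Then $d_v+d_{s'}=d_{v'}+d_s$, so $s\in\{v,s'\}$, which is impossible. Hence $(A,u)$ is a recurrence. It is computable in polynomial time, since $m=O(r^7)$.

*One step.* For a set $S$ of integers, let $F(S)=\{t\mid t-1,t\in S+A\}$. We compute $F(Z_\tau)$. An integer $t$ belongs to this set if and only if

$$
\begin{aligned}
t-1&=(\tau+1)D+d_i+d_v-d_s+e(s),\\
t&=(\tau+1)D+d_{i'}+d_{v'}-d_{s'}+e(s')
\end{aligned}
$$

for some copies $i,i'$ active at time $\tau$ and some wires $(s,v),(s',v')$. Reducing modulo four gives $e(s')=e(s)+1$. Consequently, the multisets $\{i,v,s'\}$ and $\{i',v',s\}$ are equal. Since $s\ne v$ and $s\ne s'$, we get $s=i$. Since $s'\ne v'$, we then get $s'=i'$ and $v=v'$.

Thus $F(Z_\tau)$ consists exactly of the numbers $(\tau+1)D+d_v+e(s')$ for which $v$ has wires from two active copies $s,s'$ with $e(s')=e(s)+1$. By the definition of the wires,

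$$
F(Z_\tau)=
\begin{cases}
Z_{\tau+1}&\text{if }g\notin C_{\tau+1},\\
Z_{\tau+1}\cup\{(\tau+1)D+d_v+1\mid v\text{ is a copy of }g\}&\text{if }g\in C_{\tau+1}.
\end{cases}\tag{2}
$$

Moreover, $Z_\tau+A$ lies strictly between $(\tau+1)D-\Delta$ and $(\tau+1)D+2\Delta$. These intervals are at distance at least $\Delta$ from each other, so $F$ distributes over unions of the sets $Z_\tau$.

*Correctness.* The set $Z$ of zero positions of $\xi$ agrees with $Z_0$ up to position $\Delta+1$. For larger $t$, rule (1) says that $t\in Z$ if and only if $t\in F(Z)$. This determines $Z$ inductively, since the latter condition involves only positions below $t$.

If $g$ is never active, then $\bigcup_\tau Z_\tau$ satisfies this rule by (2), and hence equals $Z$. All zero positions are then multiples of four, and $\xi$ does not contain $00$.

If $g$ is first active at time $T$, let $Z'=Z_0\cup\dots\cup Z_{T-1}\cup F(Z_{T-1})$. All elements of $F(Z_{T-1})+A$ exceed $TD+3\Delta$. By (2), the set $Z'$ therefore satisfies the rule up to position $TD+3\Delta$, and agrees with $Z$ up to there. It contains $TD+d_v$ and $TD+d_v+1$ for a copy $v$ of $g$, so $\xi$ contains $00$. ∎

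We now express rule (1) by one pattern. Given a recurrence, let $f=f_mf_{m-1}\cdots f_1$, where $f_a=\{1\}$ for $a\in A$ and $f_a=B$ otherwise. Then $f$ begins with $1B$. Define

$$
E=B^*\,f\,(B\cup\{\varepsilon\})\,0\,B^*
\qquad\text{and}\qquad
N=B^*1\ \cup\ B^*1B\ \cup\ E.
$$

A binary string of length at least two is outside $N$ if and only if it ends with $00$ and is outside $E$. Positions in strings are numbered from zero.

**Lemma 3.**

1. *No prefix of $\xi$ belongs to $E$.*
2. *Let $z\in B^*\setminus E$, and suppose that $z$ has no zero at a position $t\le m$ with $u_t=1$. Then every zero position of $z$ is a zero position of $\xi$.*
3. *The following are equivalent: $\xi$ does not contain $00$; $uB^*00\subseteq E$; $uB^*\subseteq N$.*

**Proof.** Call a position $t$ of $z$ *matched* if $t\ge m$ and $z_{t-a}=1$ for all $a\in A$, that is, if $z_{t-m}\cdots z_{t-1}\in f$. Then $z\in E$ if and only if $z_t=0$ for some $t$ such that $t$ or $t-1$ is matched. The first claim follows from (1) and $\xi_m=1$.

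For the second claim, use induction on $t$. If $t>m$ and $z_t=0$, then neither $t$ nor $t-1$ is matched. Hence $z_{t-a}=z_{t-1-a'}=0$ for some $a,a'\in A$. Both are zero positions of $\xi$, and so $\xi_t=0$.

For the third claim, note that $uB^*\setminus N=uB^*00\setminus E$, because $u$ ends with $1$. A prefix of $\xi$ ending with $00$ belongs to this set by the first claim. Conversely, if the set is nonempty, then $\xi$ contains $00$ by the second claim. ∎

## 5. Opacity Verification

All our PSPACE-hard instances are built around the deterministic path

$$
\Pi=B^*\,h\,f\,B_h\,0\,B^*.
$$

Its non-secret states are the state after the first factor of $f$, the state after the second factor of $f$, and the last state. The observations that lead from the first state of $\Pi$ to a non-secret state are exactly those in $N$.

We will construct systems that are opaque if and only if $\xi$ does not contain $00$. By Theorem 2 and the closure of PSPACE under complement, this proves hardness.

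### 5.1 Restriction on the number of unobservable transitions

In a deterministic system without unobservable transitions, every estimate has at most one state. Such a system is opaque exactly when it has no reachable secret state. One unobservable transition already gives the full complexity.

**Theorem 4.** *Deciding current-state opacity is PSPACE-complete for deadlock-free poDFAs with two observable events and one unobservable event, under either of the following restrictions:*

1. *There is exactly one unobservable transition, and the transition graph is a tree with three leaves and four looping states.*
2. *There are two unobservable transitions and two looping states, and $Q_{NS}=Q\setminus Q_S$.*

**Proof.** (1) To the state of $\Pi$ just before $f$, attach a branch $0\,u\,B^*$, and let its last state be the only secret state. The result is deterministic, because $f$ begins with $1$. It is opaque if and only if $B^*0uB^*\subseteq N$.

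This inclusion follows from $uB^*\subseteq N$, since $B^*N=N$. Conversely, if $z\in uB^*\setminus N$, then $0z\notin N$, since each of the three patterns defining $N$ begins with $1$ after the initial $B^*$. By Lemma 3, the system is opaque if and only if $\xi$ does not contain $00$.

Finally, replace the part $B_h\,0\,B^*$ of $\Pi$ by two branches $0\,B^*$ and $1\,0\,B^*$, both ending in non-secret states. The non-secret observations do not change, because $(B\cup\{\varepsilon\})0B^*=0B^*\cup10B^*$. The only remaining unobservable transition is the one leaving the initial state.

(2) Take an initial state with two branches, $h\,\Pi$ and $u$. From every state of the branch $u$ except the last, let the letter that does not continue $u$ lead to the last state of $\Pi$. The non-secret states are those of $\Pi$ and all states of the branch $u$, including the initial state. All other states are secret.

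The first state of $\Pi$ is secret and belongs to every estimate. Every string outside $uB^*$ leads to a non-secret state. A string of $uB^*$ does so if and only if it is in $N$, where we use that $u\in N$. Hence the system is opaque if and only if $uB^*\subseteq N$, and Lemma 3 applies. ∎

### 5.2 Restriction on the structure: hard shapes

**Theorem 5.** *Deciding current-state opacity is PSPACE-complete for deadlock-free poDFAs with one unobservable event and any one of the following structures:*

1. *(Early fork.) Two observable events, and two paths that share only the initial state. One contains one looping state, and the other contains two.*
2. *(Late fork.) Two observable events, and a looping state followed by a branching into two paths, each with one looping state.*
3. *(Bypass.) Two observable events, and two internally disjoint paths from the initial state to a looping state. One of them contains one further looping state.*
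4. *(Path.) Three observable events, and a single path with three looping states.*

*In cases 2 and 4, two unobservable transitions suffice.*

**Proof.** (1) Give the initial state the branches $u\,B^*$ and $h\,\Pi$, and let the last state of the first branch be secret. The system is opaque if and only if $uB^*\subseteq N$, and Lemma 3 applies.

(2) Use the system from the proof of Theorem 4(1), before the final replacement.

(3) Take the path $u\,\Pi$, and let its first looping state be secret. Add a second path

$$
h\,B_h^{\,m}\,1\,B^m\,0
$$

from the initial state to the last state of $\Pi$. Make the state before the final $0$ of this path non-secret as well.

The secret observations are the strings $uz$ with $z\in B^*$. The second path reads $i\le m$ letters, checks that $u_i=1$, and reads $m$ further letters. The next letter of $uz$, if there is one, is $z_i$. Thus $uz$ is a violation if and only if both of the following hold:

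- $z\notin N$;
- there is no $i\le m$ with $u_i=1$ such that $|z|=i$ or $z_i=0$.

A prefix of $\xi$ ending with $00$ is longer than $u$ and satisfies both conditions. Conversely, let $z$ satisfy them. Then $|z|\ge2$, because $u_0=u_1=1$. Hence $z$ ends with $00$ and is outside $E$. By Lemma 3(2), $\xi$ contains $00$.

(4) Let $\#$ be a third observable event, and take the path

$$
\{0,1,\#\}^*\,h\,f\,B_h\,0\,B^*\,\#\,u\,B^*.
$$

Its non-secret states are placed as in $\Pi$, and its last state is secret. Every secret observation has the form $w\#z$ with $z\in uB^*$, and every such $z$ occurs. The observation $w\#z$ leads to a non-secret state if and only if $z\in N$, because a run to a non-secret state can read $\#$ only in the first state. Hence the system is opaque if and only if $uB^*\subseteq N$. ∎

### 5.3 Restriction on the structure: tame shapes

The next upper bound does not require the shape to be fixed.

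**Theorem 6.** *Let $G$ be an $n$-state poNFA with $k$ observable events and a $k$-tame transition graph. Every nonempty estimate of $G$ is reached by an observation of length $O(n^3+k)$. Hence deciding current-state opacity of such systems is in coNP.*

**Proof.** A violation of polynomial length can be checked in polynomial time, so it suffices to prove the bound. A run contains at most $n-1$ transitions that are not self-loops. It therefore uses a self-loop while reading any $n$ consecutive letters. Since it cannot return to a state it has left, we obtain:

$(*)$ If a run reads $\alpha\gamma\beta$ with $|\alpha|=|\beta|=n$ and uses self-loops in only one state, then it is in that state from the end of $\alpha$ to the beginning of $\beta$.

Let $w$ be an observation with a nonempty estimate.

*Case (T1).* Every run visits at most one looping state. If $|w|>2n$, write $w=\alpha\gamma\beta$ with $|\alpha|=|\beta|=n$, and replace $\gamma$ by a string listing each of its letters once. By $(*)$, the estimate is unchanged. The new length is at most $2n+k$.

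*Case (T2).* Let $x$ dominate $y$. If $x$ is in the estimate of no prefix of $w$, then no run on $w$ uses a self-loop, and $|w|<n$. Otherwise, write $w=w_1w_2$, where $w_1$ is the longest prefix with $x\in q_0\cdot w_1$. We shorten the two parts separately.

Suppose that $|w_1|>4n$, and write $w_1=v\beta_1\beta_2$ with $|\beta_1|=|\beta_2|=n$. A run on $w_1$ that ends in $x$ uses self-loops only in $x$. Hence $x\in q_0\cdot v$, and $x$ has a self-loop under every letter of $\beta_1\beta_2$. For every $v'$ with $x\in q_0\cdot v'$, we claim that

$$
q_0\cdot v'\beta_1\beta_2=
\begin{cases}
x\cdot\beta_1\beta_2\ \cup\ y\cdot\beta_2&\text{if }y\in q_0\cdot v'\beta_1,\\
x\cdot\beta_1\beta_2&\text{otherwise.}
\end{cases}\tag{3}
$$

The inclusion from right to left is clear. For the converse, a run uses a self-loop within $\beta_1$ and one within $\beta_2$. If one of them is in $x$, then the run ends in $x\cdot\beta_1\beta_2$. Otherwise both are in $y$, and the run is in $y$ between $\beta_1$ and $\beta_2$. This proves (3).

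We now find a short $v'$ that falls in the same case of (3) as $v$.

- Suppose that $y\in q_0\cdot v\beta_1$. Fix a run to $x$ on $v$ and a run to $y$ on $v\beta_1$. Obtain $v'$ by deleting from $v$ every letter that both runs read by a self-loop. Both runs survive, and $|v'|<2n$.
- Suppose that $y\notin q_0\cdot v\beta_1$. Let $v'$ be a shortest observation leading to $x$, so that $|v'|<n$. A run to $y$ on $v'\beta_1$ would visit $x$, and not before the end of $v'$. This would give $y\in x\cdot\beta_1\subseteq q_0\cdot v\beta_1$, so there is no such run.

Thus $S=q_0\cdot w_1$ is reached by at most $4n$ letters.

Suppose next that $w_2=\alpha\gamma\beta$ with $|\alpha|=|\beta|=n$. By the choice of $w_1$, a run from $S$ on $\alpha$ uses no self-loop of $x$. It therefore uses one of $y$, after which $x$ is unreachable. So $(*)$ applies, with the state $y$, to all runs from $S$ on $\alpha\gamma\beta$ and on $\alpha\beta$. Since $S\cdot w_2\ne\emptyset$, the state $y$ has a self-loop under every letter of $\gamma$. Hence $S\cdot w_2=S\cdot\alpha\beta$. Altogether, $6n$ letters suffice.

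*Case (T3).* Let $\Sigma_o=B$, and call a state *full* if it has self-loops under both letters. Once a full state enters the estimate, it stays there. A *block* of a string is a maximal nonempty factor consisting of equal letters. A run that uses no self-loop of a full state reads fewer than $2n$ blocks.

Choose $w$ shortest among the observations with its estimate. Every block of $w$ has length at most $n$. Indeed, repeating or deleting a self-loop shows that $X\cdot c^{n+1}=X\cdot c^n$ for all $X\subseteq Q$ and $c\in B$.

Suppose that $w$ has a prefix $v\beta$ such that $|v|\ge n$, the string $\beta$ has at least $2n$ blocks, and $q_0\cdot v$ and $q_0\cdot v\beta$ contain the same set $\Phi$ of full states. The set $\Phi$ is nonempty, because every run on $\beta$ visits a full state. Let $x$ be its last element in the dominance order. Let $\alpha$ be a shortest observation leading to $x$. Then $|\alpha|<n$, and $\Phi\subseteq q_0\cdot\alpha$ by dominance.

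Consider a full state $x'\notin\Phi$. It cannot dominate $x$, since it would then belong to $q_0\cdot v$. Hence $x$ dominates $x'$. A run to $x'$ on $\alpha\beta$ would visit $x$, and not before the end of $\alpha$. This would give $x'\in x\cdot\beta\subseteq q_0\cdot v\beta$, which is false. So the set of full states in $q_0\cdot\alpha\beta$ is also $\Phi$.

Every run on $v\beta$ or on $\alpha\beta$ visits a full state while reading $\beta$, and this state is in $\Phi$. Therefore

$$
q_0\cdot v\beta=\Phi\cdot\beta=q_0\cdot\alpha\beta,
$$

which contradicts the minimality of $w$.

The set of full states in the estimate changes at most $n$ times along $w$. After its first $n$ letters, $w$ thus consists of at most $n+1$ factors with fewer than $2n$ blocks each, separated by single letters. Hence $|w|=O(n^3)$. ∎

For the matching lower bound, we slide a concatenation of patterns along a string, so that one pattern meets the tested part and the others meet filler. This technique is known from containment problems (Miklau and Suciu, 2004; Martens et al., 2009).

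**Theorem 7.** *For poDFAs with two observable events and one unobservable event, deciding current-state opacity is coNP-complete both on paths with one looping state and on trees with two leaves and no looping state.*

**Proof.** Membership follows from Theorem 6. For hardness, we use the NP-complete set splitting problem (Garey and Johnson, 1979). Given nonempty sets $S_1,\dots,S_r\subseteq\{1,\dots,\ell\}$, it asks whether some $w\in B^\ell$ is constant on none of them.

Let $P_{i,c}$ be the product of $\ell$ factors that has $\{c\}$ at the positions in $S_i$ and $B$ elsewhere. Put $J=r(r+1)$. For $1\le i\le r$, let $T_i=P_{i,1}$ and $T_{(r+1)i}=P_{i,0}$, and call these $2r$ indices *special*. For the other indices $j\le J$, let $T_j=B^\ell$. Let $b_d=0^\ell$ if $r+1$ divides $d$, and $b_d=1^\ell$ otherwise. Put $v=b_{J-1}\cdots b_1$.

For special indices $j'<j$, the difference $j-j'$ is divisible by $r+1$ if and only if $j'>r$. Hence, for special $j$, we have $b_{j-j'}\in T_{j'}$ for all $j'<j$. For $w\in B^\ell$, it follows that $vw$ has a suffix in $T_1\cdots T_j$ if and only if $w\in T_j$.

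Consider two systems:

- the path $B^*\,h\,T_1\cdots T_J\,v\,B^\ell$;
- the tree with the branches $v\,B^\ell$ and $h\,B_h^{\,J\ell}\,T_1\cdots T_J$.

In both, the state after $vB^\ell$ is secret, and the states after the special factors $T_j$ are non-secret. Every secret observation ends with a string $vw$ of length $J\ell$, and every $w\in B^\ell$ occurs. The observation is a violation exactly when $w$ belongs to no special $T_j$, that is, when $w$ splits all the sets. ∎

### 5.4 Restriction on the structure: acyclic paths

**Theorem 8.** *Current-state opacity is decidable in polynomial time for systems whose transition graph is a path without looping states, over any alphabet.*

**Proof.** Let the states be $0,\dots,n$, with edge $i$ leading from $i-1$ to $i$. An edge is *mandatory* if it carries no unobservable event. For $c\in\Sigma_o$, it *blocks* $c$ if it is mandatory and does not carry $c$. Removing the edges that block $c$ splits the states into intervals, the *$c$-zones*. A run that reads only letters $c$ stays in one $c$-zone.

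In a $c$-zone $[j,\rho]$, let $\mu(q)$ be the number of mandatory edges between $j$ and $q$, and let $\nu(q)$ be the number of edges between them that carry $c$. Every mandatory edge in the zone carries $c$. So, for $p\le q$ in the zone, $q\in p\cdot c^t$ if and only if $\mu(q)-\mu(p)\le t\le\nu(q)-\nu(p)$. For $[l,r]\subseteq[j,\rho]$, this gives

$$
j\cdot c^t=\{q\in[j,\rho]\mid\mu(q)\le t\le\nu(q)\},\tag{4}
$$

$$
[l,r]\cdot c=\{q\in[j,\rho]\mid\nu(q)>\nu(l),\ \mu(q)\le\mu(r)+1\}.\tag{5}
$$

For the inclusion from right to left in (5), start from the largest $p\in[l,r]$ with $\nu(p)<\nu(q)$. Both sets are intervals, possibly empty.

Let $\mathcal F$ be the least family that contains

- the interval $0\cdot\varepsilon$;
- all intervals $j\cdot c^t$, where $t\ge1$ and $j$ is the left end of a $c$-zone;
- the interval $I\cdot c$ whenever $I\in\mathcal F$ lies within one $c$-zone.

There are $O(n^2)$ intervals, and $j\cdot c^t$ is empty for $t>n$, so $\mathcal F$ is computable in polynomial time. We show that its members are estimates and that every estimate is a union of its members. Then the system has a violation if and only if some member of $\mathcal F$ intersects $Q_S$ but not $Q_{NS}$.

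*Members are estimates.* It suffices to show, by induction on $j$, that $j\cdot c$ is an estimate whenever edge $j$ blocks $c$. Let $\Gamma$ be the set of events on edge $j$.

If no earlier edge carries an observable event outside $\Gamma$, put $i=0$ and $X=0\cdot\varepsilon$. Otherwise, let $i<j$ be the last edge that carries such an event $c'$. The $c'$-zone containing this edge begins at some $j'<j$ and ends before $j$. Put $X=j'\cdot(c')^{\nu(i)}$, with $\nu$ taken in that zone. This is an estimate, by induction or because $j'=0$. In both cases $i\in X\subseteq[i,j-1]$, in the second case by (4).

Let $v$ be a shortest observation with $j\in X\cdot v$. Then $X\cdot v\subseteq[i,j-1]\cup j\cdot\varepsilon$. No run from $[i,j-1]$ reads $c$, since the edges $i+1,\dots,j$ do not carry $c$ and edge $j$ is mandatory. Hence $X\cdot vc=j\cdot c$.

*Estimates are unions of members.* We use induction on the length of the observation. Given $I\in\mathcal F$ and $q\in I\cdot c$, it suffices to find a member of $\mathcal F$ that contains $q$ and is included in $I\cdot c$.

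Let $[j,\rho]$ be the $c$-zone of $q$, and let $I'=I\cap[j,\rho]$, so that $q\in I'\cdot c$. If $I'=I$, take $I\cdot c$ itself. Otherwise $I'$ contains $j$ or $\rho$. Put $t=\max\{1,\mu(q)\}$ if it contains $j$, and $t=\nu(q)$ if it does not. In either case $t\ge1$, and (4) and (5) give $q\in j\cdot c^t\subseteq I'\cdot c$. ∎

### 5.5 The classification

**Theorem 9.** *Fix a shape $H$ and an integer $k\ge2$. Deciding current-state opacity for poDFAs of shape $H$ with $k$ observable events and one unobservable event is*

1. *in PTIME if $H$ is a path without looping vertices;*
2. *coNP-complete if $H$ is any other $k$-tame shape;*
3. *PSPACE-complete if $H$ is not $k$-tame.*

*The same holds for poNFAs and for any positive number of unobservable events.*

**Proof.** The upper bounds follow from Theorems 6 and 8 and Section 3.

For the lower bounds, we embed the systems of Theorems 5 and 7 in a stretching of $H$. Unused edges and loops are dropped, and paths that are too short are stretched. Paths that are too long are padded at their end with edges labeled only by $h$. The path from the root to the beginning of the construction is labeled in the same way. This preserves determinism and the observations leading to secret and non-secret states.

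In case 2, $H$ has a looping vertex or a vertex with two outgoing edges, so Theorem 7 applies.

Let $H$ be not $k$-tame. Suppose first that there are looping vertices $x<y$ such that $x$ does not dominate $y$. Take a path $\pi$ from the root through $x$ to $y$, and a path $\pi'$ from the root to $y$ that avoids $x$. Let $s$ be the last vertex of $\pi$ before $x$ that lies on $\pi'$, and let $t$ be the first such vertex after $x$. By acyclicity, the parts of $\pi$ and $\pi'$ between $s$ and $t$ are internally disjoint. They form a bypass, in which the remaining edges from $t$ to $y$ are labeled by $h$. Theorem 5(3) applies.

Otherwise, $<$ coincides with dominance. Fix a spanning tree of $H$ directed away from the root. A dominator is an ancestor in this tree, and a descendant is reachable. So, on looping vertices, $<$ is the ancestor relation of the tree. Since (T1) fails, there are looping vertices $x<y$, and we choose $x$ without a looping ancestor. There are three possibilities.

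- *Some looping vertex $z$ is incomparable with $x$.* The tree paths to $y$ and $z$ separate before $x$ and before $z$. They form an early fork, and Theorem 5(1) applies.
- *All other looping vertices are descendants of $x$, and two of them are incomparable.* The paths to these two separate at $x$ or below it. After stretching at $x$ if necessary, they form a late fork, and Theorem 5(2) applies.
- *The looping vertices are linearly ordered.* There are at least three of them, since (T2) fails, and $k\ge3$, since (T3) fails. Theorem 5(4) applies. ∎

## 6. Consequences

The structures of Theorem 5 are minimal in several respects. Every tree with at most two looping states satisfies (T1) or (T2), and every path satisfies (T3) when $k=2$. Every system with at most one looping state satisfies (T1). Unless coNP = PSPACE, Theorem 6 therefore shows that PSPACE-hardness requires

- three looping states on trees and on paths;
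- three observable events on paths, however many looping states there are;
- two looping states on general partially ordered automata.

Theorem 5 attains each of these bounds.

Theorem 2 and Lemma 3 also sharpen the hardness of inclusion for chain regular expressions. Deciding whether

$$
u\,B^*\,00\ \subseteq\ B^*\,f\,(B\cup\{\varepsilon\})\,0\,B^*
$$

is PSPACE-complete, although the alphabet is binary and the two expressions together contain only three stars and one optional factor.

We finally turn to other notions of opacity, as defined in Balun and Masopust (2021). Language-based opacity is the problem of Definition 1 when both languages are given by sets of marked states of the system. The same is true of initial-and-final-state opacity with one initial state. Theorem 9 holds for these problems as well.

For $K$-step and infinite-step opacity, append the path $h\,0\,0$ to the secret state in Theorem 5(1) or 5(4), and make the new last state the only secret one. Every violation already ended with $00$ after $u$, so current-state opacity is unaffected. The secret state now has no outgoing transition. Hence $K$-step opacity coincides with current-state opacity for every $K$, including $K=\infty$. These notions are therefore PSPACE-hard on early forks with two observable events and on paths with three, in both cases with three looping states.

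Theorem 9 places no bound on the number of unobservable transitions. The path of Theorem 5(4) has two, and we leave open whether one suffices for PSPACE-hardness on a deterministic path.
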